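# On the Legendre–Fenchel Conjugate of a Product of Positive-Definite Quadratic Forms: Finitely Many Stationary Points for Three Factors, but Not Always for Four

Claude

*Autonomous unpublished manuscript*

**Abstract** Xia [*J. Oper. Res. Soc. China* **1**, 333–338, 2013] obtained the Legendre–Fenchel conjugate of the product of two positive-definite quadratic forms from a finite list of stationary points, and asked whether the approach extends to more factors. We determine the numbers of factors for which the list is always finite. For three forms in $n$ variables, the problem defining the conjugate has at most $2n^2-2n+1$ stationary points, whatever the data. For every number of factors from four on, there is an example, in a dimension that we do not compute, whose global maximizers form a compact smooth curve. If the number of factors and the dimension are both free, every nonempty compact semialgebraic set is a linear image of a set of global maximizers.

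**Keywords** Legendre–Fenchel conjugate · Quadratic form · Stationary point · Semialgebraic set

## 1 Introduction

For a function $h$ on $\mathbb{R}^n$, we write

$$h^*(x)=\sup_{y\in\mathbb{R}^n}\{x^Ty-h(y)\}$$

for its Legendre–Fenchel conjugate. When $h(y)=\frac12y^TAy$ with $A$ positive definite, the supremum is attained at the single point $A^{-1}x$. Hiriart-Urruty [6, Question 11] asked for the conjugate of a product of two such forms. More generally, let

$$f(y)=\prod_{i=1}^m\tfrac12\,y^TA_iy,$$

where $A_1,\dots,A_m$ are $n\times n$ positive-definite matrices. Zhao studied $f^*$ for convex $f$, first for $m=2$ [12] and then for any $m$ [13]. For two factors, Xia removed the convexity assumption.

**Theorem 1.1** ([11]) *Let $m=2$ and $x\ne0$. Then $x^Ty-f(y)$ has at most $2n-1$ stationary points. They correspond to the real roots of a univariate polynomial, and*

$$f^*(x)=\max_{\alpha>0}\,3\alpha^{1/3}\left(\frac{x^T(A_1+\alpha A_2)^{-1}x}{4}\right)^{2/3}.$$

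(Lemma 2.3 of [11] prints the bound as $n-1$; its proof gives $2n-1$.) Thus $f^*(x)$ is found by enumerating the stationary points. Xia closed by asking whether this approach extends to finitely many forms.

The maximum formula extends easily; see Lemma 2.1. The difficulty is the finiteness on which the enumeration rests. The same equations arise in the multivariate Behrens–Fisher problem, where Buot, Hoşten and Richards [4] counted their complex solutions for *generic* data. In our notation, their count for $m=3$ is $2n^2-2n+1$. A generic count does not exclude a continuum of solutions for special data. For the related problem of Gaussian mixture densities, the critical set was recently shown to be finite for all data [9].

In this note, we show that the finiteness holds for three factors (Theorem 2.1) and fails for every $m\ge4$, even among the global maximizers (Theorem 2.2). As an application, we show that the set of maximizers can be as complicated as any compact semialgebraic set (Theorem 2.3).

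Our construction describes the matrices by kernels, as in the realization theory of Bessmertnyĭ [1, 7]. It also uses a Dirichlet average [5] and an order-unit argument of the kind familiar from Archimedean Positivstellensätze [3].

## 2 Main Result

If $x=0$, the only stationary point is $y=0$, so we assume $x\ne0$. Let $M(x)$ be the set of global maximizers of $x^Ty-f(y)$, and let $H=\{z:x^Tz=1\}$. Put $A(t)=\sum_it_iA_i$ and, for $t>0$,

$$G(t)=(t_1\cdots t_m)^{1/m},\qquad Z(t)=\min_{z\in H}z^TA(t)z=\frac1{x^TA(t)^{-1}x}.$$

The arithmetic–geometric mean inequality gives, for $z\ne0$,

$$m\Big(\prod_iz^TA_iz\Big)^{1/m}=\min_{t>0}\frac{z^TA(t)z}{G(t)},\tag{1}$$

and the minimum is attained when $t_iz^TA_iz$ is independent of $i$.

**Lemma 2.1** *The map $z\mapsto(2mf(z))^{-1/(2m-1)}z$ is a bijection from the critical points of $f$ on $H$ to the stationary points of $x^Ty-f(y)$. It takes the minimizers of $f$ on $H$ onto $M(x)$. The critical points are the $z$-parts of the real solutions of*

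$$A(t)z=x,\qquad m\,t_i\,z^TA_iz=1\quad(i=1,\dots,m).\tag{2}$$

*Moreover,*

$$f^*(x)=(2m-1)\max_{t>0}\left(\frac{G(t)}{2mZ(t)}\right)^{m/(2m-1)}.$$

*Proof* If $x=\nabla f(y)$, then $x^Ty=2mf(y)>0$, so $y=rz$ with $r>0$ and $z\in H$. For such $y$, the equation $x=\nabla f(y)$ holds if and only if $\nabla f(z)$ is parallel to $x$ and $2mf(z)r^{2m-1}=1$. Since $\nabla f(z)=2f(z)\sum_iA_iz/(z^TA_iz)$, the first condition is (2). The stationary value is $(2m-1)r/(2m)$, which is a decreasing function of $f(z)$. Finally, (1) gives $\min_Hf=\min_t\,(Z(t)/(2mG(t)))^m$, and the formula follows. □

**Theorem 2.1** *Let $m\ge3$. For all positive-definite $A_1,\dots,A_m$ and all $x\ne0$, the set of stationary points of $x^Ty-f(y)$ has dimension at most $m-3$. If $m=3$, there are at most $2n^2-2n+1$ stationary points.*

*Proof* Let $X$ be an irreducible component of the set of complex solutions of (2) that contains a real solution. On $X$ we have $x^Tz=z^TA(t)z=1$. Differentiating along the smooth part of $X$ yields

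$$0=2x^Tdz+\sum_i(z^TA_iz)\,dt_i=\frac1m\sum_i\frac{dt_i}{t_i}.$$

Hence $t_1\cdots t_m$ is constant on $X$. A real solution has $t>0$, so this constant is positive. For the same reason, $\det A(t)\ne0$ on a nonempty Zariski-open subset $X'$ of $X$, and there $z=A(t)^{-1}x$.

Suppose $\dim X\ge m-2$. Then some $m-2$ of the coordinates $t_i$, say the first ones, are algebraically independent on $X$. Their values on $X'$ include a nonempty Zariski-open subset of $\mathbb{C}^{m-2}$. Choose a point of $X'$ at which they are real and have a negative product. At this point $t_{m-1}t_m$ is real and negative, so $t_m$ is a negative multiple of $\bar t_{m-1}$. Consequently, no two of the numbers $\operatorname{Im}t_i$ have opposite signs. But $\bar z^TA(t)z=\bar z^Tx=1$, so

$$\sum_i(\operatorname{Im}t_i)\,\bar z^TA_iz=0.$$

It follows that $t$ is real, and then so is $z$. This forces $t>0$, a contradiction. Thus $\dim X\le m-3$.

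For $m=3$, every real solution is therefore isolated among the complex solutions. On $\mathbb{P}^{n-1}\times\mathbb{P}^2$, consider the $n-1$ equations of bidegree $(1,1)$ that express $A(t)z\in\mathbb{C}x$, and the two equations $t_1z^TA_1z=t_iz^TA_iz$ ($i=2,3$) of bidegree $(2,1)$. Near a real solution of (2), each projective solution has exactly one representative with $x^Tz=z^TA(t)z=1$, and this representative solves (2). So the real solutions give distinct isolated projective solutions. By the multihomogeneous Bézout theorem [8], their number is at most the coefficient of $u^{n-1}v^2$ in $(u+v)^{n-1}(2u+v)^2$, which is $2n^2-2n+1$. The proof is complete. □

We turn to $m=4$. The plan is to prescribe the curve traced by $t$ and then to find the matrices. Let $\mathbf 1=(1,1,1,1)^T$ and $J=I-\frac{25}{81}\mathbf 1\mathbf 1^T$, and define

$$\ell(t)=\tfrac29\mathbf 1^Tt,\qquad w(t)=t_1t_2t_3t_4,\qquad\Omega(t,t')=t^TJt',\qquad\omega(t)=\Omega(t,t),$$

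$$\Delta=\{t\in\mathbb{R}^4:t>0,\ \ell(t)=1\},\qquad V=\{t\in\Delta:\omega(t)=0,\ w(t)=1\}.$$

On $\Delta$ we have $\omega(t)=t^Tt-25/4$. A *positive form* is a linear form $\alpha(t)=a^Tt$ with $a>0$.

**Lemma 2.2**

(a) *The form $\omega$ is positive definite on the kernel of every positive form.*

(b) *The set $V$ is a nonempty compact smooth curve, along which $d\ell,d\omega,dw$ are linearly independent.*

(c) *If $\tau\in\mathbb{C}^4$ satisfies $\ell=1$, $\omega=0$, $w=1$, and no $\tau_i$ lies in $(-\infty,0]$, then the principal arguments of the $\tau_i$ sum to zero.*

*Proof* (a) A nonzero $t$ in such a kernel has entries of both signs. Hence $(\mathbf 1^Tt)^2\le3t^Tt$ and $\omega(t)>0$.

(b) The set $V$ is compact and contains $t^0=(\frac12,1,1,2)$. The three gradients span the same space as $\mathbf 1$, $(t_i)$ and $(1/t_i)$. They are therefore independent unless the $t_i$ take at most two values. If $t$ is a permutation of $(u,u,1/u,1/u)$, then $u+1/u=9/4$ and $t^Tt=49/8\ne25/4$. If $t$ is a permutation of $(r+u,r+u,r+u,r-3u)$, then $r=9/8$ and $u^2=19/192$. In that case $w=r^4-6r^2u^2-8ru^3-3u^4$ is irrational. So neither case occurs on $V$.

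(c) The $\tau_i$ are the roots of $\xi^4-\frac92\xi^3+7\xi^2-\sigma\xi+1$ for some $\sigma\in\mathbb{C}$. For real $\sigma$, the claim follows by conjugation. For nonreal $\sigma$, there is no real root. The sum of the arguments is then continuous on each open half-plane of $\sigma$ and takes values in $2\pi\mathbb{Z}$. It tends to zero as $\sigma\to9/2$, where the roots are the entries of $t^0$. □

Let $\mathcal R$ be the algebra of functions on $\Delta$ generated by $t_1,\dots,t_4$ and the reciprocals of all positive forms. For a product $Q$ of $k\ge1$ positive forms, let $Y_Q$ be the space of restrictions to $V$ of the quotients $P/Q$, where $P$ is a form of degree $k$. These spaces contain $1$, and $Y_Q\subseteq Y_{Q\alpha}$. Since $\ell=1$ on $\Delta$, their union is $\mathcal R|_V$.

Write $(g\otimes h)(t,t')=g(t)h(t')$. A *kernel* is a finite sum $\sum c_{jk}\,g_j\otimes g_k$ with $g_j\in\mathcal R$ and $(c_{jk})$ real symmetric. Unless stated otherwise, we regard it as a function on $V\times V$. If all the $g_j$ lie in $Y_Q$, the kernel defines the quadratic form $\lambda\mapsto\sum c_{jk}\lambda(g_j)\lambda(g_k)$ on the dual space $Y_Q^*$.

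A *tuple* $K=(K_1,\dots,K_4)$ consists of four kernels. It is *semidefinite* if each $K_i$ is a sum of kernels $g\otimes g$. It is *definite on $Y_Q$* if each $K_i$ is a positive-definite form on $Y_Q^*$. Two tuples are *equivalent* if their difference $T$ satisfies

$$\sum_it_iT_i(t,t')=0,\qquad T_i(t,t)=0\quad(i=1,\dots,4)$$

for all $t,t'\in V$. Our first aim is to find a definite tuple such that

$$\sum_it_iK_i(t,t')=1,\qquad K_i(t,t)=\frac1{4t_i}\qquad(t,t'\in V).\tag{3}$$

Indeed, identify $Y_Q^*$ with $\mathbb{R}^n$, let $A_i$ be the matrix of $K_i$, and let $x$ represent the functional $\lambda\mapsto\lambda(1)$. Let $\hat t\in Y_Q^*$ denote evaluation at $t$. Then (3) says that $(t,\hat t)$ solves (2) for every $t\in V$.

We shall use the following elementary fact several times. If a quadratic form $A$ is positive semidefinite and $B$ is positive definite on $\ker A$, then $A+\epsilon B$ is positive definite for small $\epsilon>0$.

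**Lemma 2.3** *A tuple that is definite on $Y_Q$ is equivalent to one that is definite on $Y_{Q\alpha}$, for any positive form $\alpha$.*

*Proof* Let $\alpha(t)=a^Tt$ and $k=\deg Q$. Define

$$W_i(t,t')=a_i\Omega(t,t')-(Jt)_i\,\alpha(t')-(Jt')_i\,\alpha(t),\qquad T_i=\frac{\Omega^kW_i}{(Q\alpha)\otimes(Q\alpha)}.\tag{4}$$

On $V$ we have $\sum_it_iW_i=-\omega(t)\alpha(t')=0$ and $\Omega(t,t)=0$. Hence $T$ is equivalent to zero.

By Lemma 2.2(a), we can complete $\alpha$ to a basis $\alpha,\xi_1,\xi_2,\xi_3$ of the linear forms such that $\Omega=\sum_j\xi_j\otimes\xi_j$ modulo terms containing $\alpha(t)$ or $\alpha(t')$. If $\lambda\in Y_{Q\alpha}^*$ vanishes on $Y_Q$, then, in multi-index notation,

$$T_i(\lambda)=a_i\sum_{|\beta|=k+1}\binom{k+1}{\beta}\,\lambda\Big(\frac{\xi^\beta}{Q\alpha}\Big)^2.$$

The functions $\xi^\beta/(Q\alpha)$ span $Y_{Q\alpha}$ modulo $Y_Q$, so this is positive unless $\lambda=0$. Therefore, if $K$ is definite on $Y_Q$, then $K+\epsilon T$ is definite on $Y_{Q\alpha}$ for small $\epsilon>0$. □

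Take $\alpha=\ell$ in (4) and put $E_i=\frac29C_0+W_i$, where $C_0$ is a constant. On functionals with $\lambda(1)=0$, the kernel $E_i$ coincides with $\frac29\Omega$. By Lemma 2.2(a), we may fix $C_0$ so large that $E$ is definite on $Y_\ell$.

Write $K\le L$ if $L-K$ is equivalent to a semidefinite tuple, and define

$$|K|=\inf\{c>0:-cE\le K\le cE\}.$$

By Lemma 2.3, this is a finite seminorm, and it vanishes on tuples equivalent to zero. The same lemma gives:

(∗) *If $K\ge cE$ for some $c>0$, then $K$ is equivalent to a tuple that is definite on $Y_Q$, where $Q$ can be taken divisible by any given product of positive forms.*

For $g\in\mathcal R$, put $\|g\|=|(g\otimes g)E|^{1/2}$, where kernels multiply tuples pointwise. Multiplication by $g\otimes g$ preserves $\le$. Hence

$$|(g\otimes g)K|\le\|g\|^2|K|,\qquad\|gh\|\le\|g\|\,\|h\|,\qquad\|1\|\le1.$$

For $r>0$, the difference $(1+r)\,g\otimes g+(1+1/r)\,h\otimes h-(g+h)\otimes(g+h)$ has the form $u\otimes u$. Optimizing over $r$ shows that $\|\cdot\|$ is a seminorm. Polarization, followed by optimization over the substitutions $(g,h)\mapsto(rg,h/r)$, gives

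$$|(g\otimes h+h\otimes g)K|\le4\,\|g\|\,\|h\|\,|K|.\tag{5}$$

We say that a tuple $K$ *represents* $\phi\in\mathcal R$ if $\sum_it_iK_i(t,t')=\phi(t')$ on all of $\Delta\times\Delta$. When taking partial derivatives of $\phi$, we extend it homogeneously with degree $-1$.

**Lemma 2.4** *Every $\phi\in\mathcal R$ is represented by a tuple $[\phi]$. It satisfies $[\phi]_i(t,t)=-\partial_i\phi(t)$ and is unique up to equivalence. The seminorm*

$$\mathcal N(\phi)=\|\phi\|+\big|[\phi]\big|$$

*vanishes if $\phi$ and its gradient vanish on $V$. There is a constant $C$ such that $\mathcal N(\phi\psi)\le C\,\mathcal N(\phi)\,\mathcal N(\psi)$ for all $\phi,\psi\in\mathcal R$.*

*Proof* For $\alpha(t)=a^Tt$, direct substitution shows that we may take

$$[1]_i=\tfrac29,\qquad[t_j]_i=\tfrac29(t_j+t_j')-\delta_{ij},\qquad[1/\alpha]_i=a_i\,\frac1\alpha\otimes\frac1\alpha,$$

$$2[\phi\psi]=(\psi\otimes1+1\otimes\psi)[\phi]+(\phi\otimes1+1\otimes\phi)[\psi]-(\phi\otimes\psi+\psi\otimes\phi)[1].$$

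This proves existence. Together with (5), it also proves the product inequality.

Let $K$ represent $\phi$, and put $q_i(t)=K_i(t,t)$. Then $\sum_it_iq_i=\phi$. Differentiate the defining identity along $\Delta$, once in $t$ and once in $t'$, and set $t=t'$. By the symmetry of $K_i$, subtraction gives $\sum_iq_i\,dt_i=-d\phi$. With Euler's identity, this yields $q_i=-\partial_i\phi$. So the equivalence class of $[\phi]$ depends only on the values and the gradient of $\phi$ on $V$, which proves the remaining claims. □

Put

$$\phi_0=\frac{5-w}4,\qquad\psi_0=C_0+\omega.$$

Along $V$, the function $\phi_0$ agrees with $w^{-1/4}$ to first order. Thus (3) holds if and only if $K$ is equivalent to $[\phi_0]$. Also, $[\psi_0]$ is equivalent to $E$: on $V$, both have sum $\sum_it_iK_i=C_0$ and diagonal values $\frac29C_0-2(Jt)_i$.

Let $\mathcal B$ be the completion of $\mathcal R/\ker\mathcal N$. Up to an equivalent norm, it is a commutative Banach algebra. We apply the Gelfand theory and the holomorphic functional calculus [10, Chaps. 10 and 11] to its complexification. Let $D=\{a\in\mathbb{R}^4:a>0,\ \frac12<\mathbf 1^Ta<1\}$.

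**Lemma 2.5** *Let $P$ be a form of degree $k$ in $t$. Let $b\ge0$ be smooth, with compact support in $D$ and integral one. Define*

$$h=\int_Db(a)\,(a^Tt)^{-k-1}\,da,$$

*both as a positive function on $\Delta$ and as an element of $\mathcal B$. For every sufficiently small $\kappa>0$, there are finite sums $\phi_\nu$ of reciprocals of positive forms such that*

$$\phi_\nu\to\phi_0-\kappa Ph\ \text{ in }\mathcal B,\qquad\phi_\nu\to w^{-1/4}-\kappa Ph\ \text{ pointwise on }\Delta.$$

*Proof* In $\mathcal B$ we have $\ell=1$ and $\omega^2=(w-1)^2=0$, and every positive form is invertible. In particular, $t_i+r=t_i+r\ell$ is invertible for $r>0$. So is $t_i$, because $w$ is. Hence the spectrum of $t_i$ avoids $(-\infty,0]$, and

$$u_\epsilon=\prod_i(t_i+\epsilon)^{-1/4}$$

is defined and continuous for $\epsilon\ge0$, with principal powers.

Each character sends $(t_1,\dots,t_4)$ to a point as in Lemma 2.2(c). It therefore sends both $u_0$ and $\phi_0$ to $1$. Since $(w-1)^2=0$, we have $\phi_0^4w=1=u_0^4w$, and so

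$$(u_0-\phi_0)(u_0^3+u_0^2\phi_0+u_0\phi_0^2+\phi_0^3)=0.$$

Every character sends the second factor to $4$, so this factor is invertible. We conclude that $u_0=\phi_0$.

Let $\rho(a)=(\Gamma(\frac14)^4\log2)^{-1}\prod_ia_i^{-3/4}$. Evaluating $\int_{a>0}\rho(a)e^{-a^T\tau}da$ as a product, and again in polar coordinates, gives the Dirichlet formula

$$\int_D\frac{\rho(a)\,da}{a^T\tau}=(\tau_1\tau_2\tau_3\tau_4)^{-1/4}\qquad(\tau>0).$$

For $\epsilon>0$ and $a\in\bar D$, the function $a^T(t+\epsilon\mathbf 1)$ is a positive form on $\Delta$. Its inverse depends continuously on $a$ in $\mathcal B$. We claim that

$$\int_D\frac{\rho(a)\,da}{a^T(t+\epsilon\mathbf 1)}=u_\epsilon\quad\text{in }\mathcal B.$$

For large $\epsilon$, this follows by expanding the Dirichlet formula in powers of $t/\epsilon$. Both sides are real-analytic in $\epsilon>0$, so the claim holds for all $\epsilon>0$.

The function $\sigma=\rho-(\kappa/k!)\,P(\partial)b$ is nonnegative on $D$ for small $\kappa$. Integration by parts gives

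$$\int_D\frac{(P(\partial)b)(a)}{a^Tt}\,da=k!\,Ph.$$

Consequently, as $\epsilon\to0$, the integral $\int_D\sigma(a)\,(a^T(t+\epsilon\mathbf 1))^{-1}da$ tends to $\phi_0-\kappa Ph$ in $\mathcal B$. It also tends to $w^{-1/4}-\kappa Ph$ pointwise on $\Delta$. For fixed $\epsilon$, its Riemann sums with respect to the finite measure $\sigma\,da$ converge both in $\mathcal B$ and uniformly on $\Delta$. These sums have the required form, and a diagonal sequence completes the proof. □

For a semidefinite tuple $K$ and $s\in\Delta$, define

$$Z_K(s)=\inf\Big\{\sum_is_iK_i(\lambda):\lambda(1)=1\Big\}.$$

This does not depend on the space $Y_Q$ containing the kernels, and $Z_{K+L}\ge Z_K+Z_L$. For a definite tuple, it is the function $Z$ of the associated matrices. Let $d(s)$ be the distance from $s$ to $V$.

**Lemma 2.6** *There are a product $Q$ of positive forms divisible by $\ell^3$, a tuple $K$ that is definite on $Y_Q$ and satisfies (3), and a constant $c>0$ such that*

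$$Z_K(s)-G(s)\ge c\,d(s)^2\qquad(s\in\Delta).\tag{6}$$

*Proof* We first solve (3). Apply Lemma 2.5 with $P=C_0\ell^2+\omega$, which equals $\psi_0$ on $\Delta$. Choose $b$ concentrated so near $\frac29\mathbf 1\in D$ that $\mathcal N(\psi_0h-\psi_0)<\frac12$. This is possible because $a^Tt=1$ at $a=\frac29\mathbf 1$. For large $\nu$, we then have $\mathcal N(\phi_0-\kappa\psi_0-\phi_\nu)<\kappa/2$. Since $[\phi_\nu]$ is semidefinite and $[\psi_0]$ is equivalent to $E$, it follows that

$$[\phi_0]\ge\kappa_0E,\qquad\kappa_0=\kappa/2>0.\tag{7}$$

By (∗), some definite tuple $K^0$ satisfies (3).

Next, apply Lemma 2.5 afresh, with $P=\ell^4\omega^2+(w-\ell^4)^2$ and any admissible $b$. This $P$ is zero in $\mathcal B$. We obtain sums $\phi_\nu=\sum_j1/\alpha_j$ and positive numbers $\eta_\nu\to0$ such that

$$\mathcal N(\phi_\nu-\phi_0)\le\eta_\nu,\qquad\phi_\nu\to\phi_\infty:=G^{-1}-\kappa Ph\ \text{ on }\Delta.$$

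Put $g_\nu=\phi_\nu-\phi_0$, which equals $\phi_\nu-1$ on $V$, and

$$L^\nu=\sum_j[1/\alpha_j]+\eta_\nu^{-1}(g_\nu\otimes g_\nu)[1].$$

This tuple is semidefinite, and $|L^\nu-[\phi_0]|=O(\eta_\nu)$. If $\lambda(1)=1$, the Cauchy–Schwarz inequality, applied twice, gives

$$\sum_is_iL_i^\nu(\lambda)\ge\frac{(1+\lambda(g_\nu))^2}{\phi_\nu(s)}+\frac{\lambda(g_\nu)^2}{\eta_\nu}\ge\frac1{\phi_\nu(s)+\eta_\nu}.$$

By (7), for large $\nu$ we have

$$[\phi_0]-(1-\sqrt{\eta_\nu})L^\nu\ge\tfrac12\kappa_0\sqrt{\eta_\nu}\,E.$$

Apply (∗) to the left-hand side, with a product $Q_\nu$ that is divisible by $\ell^3$ and accommodates the kernels of $L^\nu$ and $K^0$. Adding back $(1-\sqrt{\eta_\nu})L^\nu$ gives a tuple $K^\nu$ that is definite on $Y_{Q_\nu}$ and satisfies (3). Writing $Z_\nu=Z_{K^\nu}$, we have

$$Z_\nu(s)\ge\frac{1-\sqrt{\eta_\nu}}{\phi_\nu(s)+\eta_\nu}.\tag{8}$$

For any definite tuple satisfying (3) and any $t\in V$, we have $A(t)\hat t=x$. Hence $Z(t)=1=G(t)$ and $\partial_iZ(t)=\hat t^TA_i\hat t=1/(4t_i)=\partial_iG(t)$. So $Z-G$ and its gradient vanish on $V$.

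Comparing $A(s)$ with $A(t^0)$ also gives $\frac12\min_is_i\le Z(s)\le2\max_is_i$. For complex $s$ with $\operatorname{Re}s>0$, we have $|x^TA(s)^{-1}x|\le x^TA(\operatorname{Re}s)^{-1}x$. Montel's theorem therefore applies to the functions $1/Z_\nu$. After passing to a subsequence, $Z_\nu$ converges with all derivatives, on compact subsets of $\Delta$, to a function $Z_\infty$. By (8),

$$Z_\infty-G\ge\frac1{\phi_\infty}-G\ge\kappa PhG^2.$$

For $0<r\le1$, the set $\Delta_r=\{s\in\Delta:G(s)\ge r\}$ is compact and convex, and it contains $V$. By Lemma 2.2(b), $P$ is bounded below on $\Delta_r$ by a positive multiple of $d^2$. Taylor's formula, centred at a nearest point of $V$, gives $|Z_\nu-Z_\infty|\le o(1)\,d^2$ there. Thus for each $r$ there is $c_r>0$ such that

$$Z_\nu-G\ge c_r\,d^2\quad\text{on }\Delta_r\text{ for all large }\nu.\tag{9}$$

It remains to control the boundary of $\Delta$. Since $K^0$ is definite, $Z_{K^0}\ge2r$ on $\Delta$ for some $r\in(0,1]$. On $\Delta_r$ we have $|Z_{K^0}-G|\le Cd^2$ for some $C$. Fix $\delta\in(0,1)$ with $(1-\delta)c_r>\delta C$. Then fix $\nu$ so large that (9) holds for both $r$ and $\delta r$. The tuple $K=(1-\delta)K^\nu+\delta K^0$ is definite on $Y_{Q_\nu}$ and satisfies (3). Moreover,

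$$Z_K\ge(1-\delta)Z_\nu+\delta Z_{K^0}.$$

On $\Delta_r$, this gives $Z_K-G\ge((1-\delta)c_r-\delta C)\,d^2$. On $\Delta_{\delta r}\setminus\Delta_r$, we have $Z_\nu\ge G$ and $Z_{K^0}-G\ge r$, so $Z_K-G\ge\delta r$. Outside $\Delta_{\delta r}$, we have $Z_K-G\ge2\delta r-\delta r=\delta r$. As $d$ is bounded on $\Delta$, (6) follows. □

We can now state the main result.

**Theorem 2.2** *For every $m\ge4$, there exist $n$, positive-definite $n\times n$ matrices $A_1,\dots,A_m$ and a vector $x\ne0$ such that $M(x)$ is a compact smooth curve diffeomorphic to $V$. Consequently, for $m\ge2$, the stationary points of $x^Ty-f(y)$ are finite in number for all dimensions and all data if and only if $m\le3$.*

*Proof* Let $A_1,\dots,A_4$ and $x$ be associated with the tuple of Lemma 2.6. Put $F_0(z)=\prod_{i\le4}z^TA_iz$ and $\hat V=\{\hat t:t\in V\}$. The map $t\mapsto\hat t$ is a smooth embedding, because $t_1,\dots,t_4\in Y_Q$. By (3), $F_0=4^{-4}$ on $\hat V$.

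Let $z_s$ minimize $z^TA(s)z$ on $H$. The map $s\mapsto z_s$ is Lipschitz on $\bar\Delta$, and $z_t=\hat t$ for $t\in V$. Given $z\in H$, choose $s\in\Delta$ attaining the minimum in (1). Then

$$4F_0(z)^{1/4}=\frac{Z_K(s)+(z-z_s)^TA(s)(z-z_s)}{G(s)}.$$

On $\Delta$, the function $G$ is bounded and $A(s)$ is uniformly positive definite. Hence (6) yields a constant $c'>0$ such that

$$4F_0(z)^{1/4}\ge1+c'\operatorname{dist}(z,\hat V)^2\qquad(z\in H).\tag{10}$$

So the minimizers of $F_0$ on $H$ form exactly $\hat V$. By Lemma 2.1, $M(x)$ is a dilate of $\hat V$. This settles $m=4$.

Let $m>4$. The function $q=1/(4t_1)=t_2t_3t_4/4$ belongs to $Y_Q$. Let $S$ be the matrix of the kernel $K_1-\frac12(q\otimes1+1\otimes q)$. It is positive definite on $\{z:x^Tz=0\}$, and $\hat t^TS\hat t=0$ for $t\in V$. For small $\epsilon>0$, the matrices

$$A_i^\epsilon=A_i-\frac{(m-4)\epsilon}{18}S\quad(i\le4),\qquad A_i^\epsilon=xx^T+\epsilon S\quad(5\le i\le m)$$

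are positive definite. Since $\sum_{i\le4}t_i=9/2$ on $V$,

$$\sum_{i=1}^m\frac{A_i^\epsilon\hat t}{\hat t^TA_i^\epsilon\hat t}=4x-(m-4)\epsilon S\hat t+(m-4)(x+\epsilon S\hat t)=mx.$$

Thus every point of $\hat V$ is a critical point on $H$ of $F_\epsilon(z)=\prod_{i\le m}z^TA_i^\epsilon z$, with value $4^{-4}$.

For small $\epsilon$ we have $F_\epsilon\ge F_0/2$ on $H$, because $z^TSz$ is bounded below there. Hence all minimizers of $F_\epsilon$ lie in a fixed ball of $H$ containing $\hat V$. On this ball, $F_\epsilon\to F_0$ in $C^2$ as $\epsilon\to0$, so $|F_\epsilon-F_0|\le o(1)\operatorname{dist}(z,\hat V)^2$. By (10), the set of minimizers is again $\hat V$ when $\epsilon$ is small.

The last assertion follows from the first, together with Theorems 1.1 and 2.1. The proof is complete. □

**Remark 1** Theorem 2.2 shows that the dimension bound in Theorem 2.1 is attained for $m=4$. The proof gives no explicit value of $n$. The vector $x$ is necessarily exceptional: $\nabla f$ is proper, so by Sard's theorem, for fixed matrices, almost every $x$ has finitely many stationary points.

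**Remark 2** Consider $m$ normal samples in $\mathbb{R}^{n-1}$ of equal size $N\ge n$, with a common mean $\mu$ and unrelated covariance matrices. The profile likelihood of $\mu$ is proportional to

$$\prod_{i=1}^m\big(1+(\mu-\bar X_i)^TS_i^{-1}(\mu-\bar X_i)\big)^{-N/2},$$

where $\bar X_i$ and $S_i$ are the sample means and the maximum likelihood sample covariances [4]. Up to positive constants, the quadratic polynomials in this product are exactly the restrictions of positive-definite forms to $H$. Hence, with three such samples, the likelihood has finitely many critical points whenever the $S_i$ are nonsingular. With four, in a suitable dimension, the maximum likelihood estimates can fill a curve.

As an application of Theorem 2.2, we describe how complicated $M(x)$ can be. For data $(A_i),x$, call the minimum of $(\prod_iz^TA_iz)^{1/m}$ on $H$ the *value* of the data.

**Lemma 2.7** *Let the data $(A_i)_{i\le m},x$ and $(B_j)_{j\le r},x'$ have values $\mu,\mu'$ and sets of minimizers $\mathcal M,\mathcal M'$. Then the data $(A_i\otimes B_j)_{i,j},\,x\otimes x'$ have value $\mu\mu'$ and set of minimizers $\{z\otimes z':z\in\mathcal M,\ z'\in\mathcal M'\}$.*

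*Proof* Identify a tensor with a matrix $U$. The forms become $q_{ij}=\operatorname{tr}(U^TA_iUB_j)$, and the constraint becomes $x^TUx'=1$. Put $z'=U^Tx$.

Fix $j$. Choose $t>0$ with $G(t)=1/m$ such that $t_iq_{ij}$ is independent of $i$. By (1), the matrix $A(t)-\mu xx^T$ is positive semidefinite. Its kernel has dimension at most one, and if it is nonzero, it is spanned by a point of $\mathcal M$. Therefore,

$$\Big(\prod_iq_{ij}\Big)^{1/m}=\operatorname{tr}(U^TA(t)UB_j)\ge\mu\,z'^TB_jz',$$

with equality only if $U=zz'^T$ for some $z\in\mathcal M$. Since $x'^Tz'=1$, taking the geometric mean over $j$ gives the lower bound $\mu\mu'$, and equality also requires $z'\in\mathcal M'$. Conversely, these tensors attain the bound. □

**Theorem 2.3** *Let $\Sigma\subset\mathbb{R}^k$ be a nonempty compact semialgebraic set. There exist $m$, $n$, positive-definite $n\times n$ matrices $A_1,\dots,A_m$, a vector $x\ne0$ and a linear map $\pi$ such that*

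$$\pi(M(x))=\Sigma,\qquad\pi(\partial f^*(x))=\operatorname{conv}\Sigma.$$

*Proof* By the finiteness theorem [2, Theorem 2.7.2], $\Sigma$ is a finite union of sets defined by finitely many polynomial inequalities $g\ge0$. Replace each inequality by $g=u^2$ with a new variable $u$, and take the union. This shows that $\Sigma$ is a linear image of a compact real algebraic set. After scaling, we may assume that this set lies in a unit cube. Now replace each variable by several copies tied together by linear equations. We obtain a set $X\subseteq[-1,1]^p$ that has $\Sigma$ as a linear image and is defined by polynomials of degree at most one in each variable.

The curve $V$ is invariant under permutations of the coordinates, so $t_1(V)$ contains an interval. Choose an affine function $\xi$ of $t_1$ with $[-1,1]\subseteq\xi(V)$. Take the $p$-fold tensor power of the four-factor data of Theorem 2.2. By Lemma 2.7, its minimizers are the tensors

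$$\hat t^{(1)}\otimes\cdots\otimes\hat t^{(p)},\qquad t^{(1)},\dots,t^{(p)}\in V.$$

Since $1,\xi\in Y_Q$, any polynomial of degree at most one in each of $\xi(t^{(1)}),\dots,\xi(t^{(p)})$ is given on these tensors by a linear functional.

Let $\mathcal L$ be the common kernel of the functionals that correspond to the equations of $X$. Restrict the $4^p$ forms and the functional $x^{\otimes p}$ to $\mathcal L$. The restricted forms are positive definite. Since $X$ is nonempty, $\mathcal L$ contains a minimizer. Hence the new minimizers are exactly the old ones that lie in $\mathcal L$. The functionals corresponding to the $\xi(t^{(j)})$ map them onto $X$. By Lemma 2.1, $M(x)$ is a dilate of this set of minimizers, which proves the first identity.

The second identity follows from Danskin's formula $\partial f^*(x)=\operatorname{conv}M(x)$, which applies because $f$ is continuous and grows faster than linearly. □

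## 3 Conclusion

Xia [11] asked whether his treatment of the conjugate of a product of two positive-definite quadratic forms extends to more factors. The finiteness of the stationary points, on which his enumeration rests, holds for three factors and all data. It fails for every larger number of factors, in a suitable dimension, even among the global maximizers. With enough factors and variables, every nonempty compact convex semialgebraic set is a linear image of a subdifferential of the conjugate.

Two questions remain. What is the smallest $n$ for which four forms admit a curve of maximizers? And how large can the dimension of $M(x)$ be for a given $m$? It is at most $m-3$ for $m\ge3$ by Theorem 2.1, while Lemma 2.7 gives dimension $p$ for $m=4^p$.
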